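# Self bounding learning at every tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

A self bounding learning algorithm uses its training set to certify the error of its own hypothesis. The methods of Freund and of Langford and Blum count what the learner could have done if the answers to its statistical queries had been moved within some tolerance. Both need a tolerance that covers the sampling error of these answers. We show that this is unnecessary. The tolerance can be reduced roughly to its square, at an explicit price, and the smaller count that results can turn a vacuous bound into one of order $1/\sqrt m$ on $m$ examples. A version of the bound is computed along a single run and does not depend on the size of the query tree. We also prove that the price is optimal up to a constant factor, at every tolerance, when there are at least $m^3$ queries and at least as many hypotheses are counted.

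## 1 INTRODUCTION

Consider a learner that sees its $m$ training examples only through the empirical frequencies of binary queries. Let $N(\alpha)$ be the number of hypotheses that it can output when each answer is changed by at most $\alpha$. The main theorem of Freund [4, Theorem 5] says that, with probability at least $1-\delta$, the true error exceeds the training error by at most

$$\sqrt{\frac1{2m}\ln\frac{2N(2\hat\alpha)}{\delta}},\qquad\text{where}\quad \hat\alpha=\sqrt{\frac1{2m}\ln\frac{4\hat k}{\delta}}. \tag{1}$$

Here $\hat k$ is the number of different queries that occur in the perturbed runs, and $\hat\alpha$ is found by a fixed point iteration.

The tolerance $2\hat\alpha$ makes it likely that all the relevant answers are accurate. However, $N(\alpha)$ can grow exponentially with $\alpha$, and for an adaptive learner $\hat k$ can be exponential in the length of a run. A learner whose decisions are all made by a wide margin may therefore receive a bound larger than one.

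In this paper the tolerance is a free parameter. If there are $k$ queries, then for any $\alpha\ge 24\ln(2k)/m$ we bound the difference between the two errors by

$$O\left(\sqrt{\frac{(1+\rho)L}{m}}+\frac{\rho^2L}{m}\right),\qquad L=\ln\frac{2N(\alpha)}{\delta},\quad \rho=\frac1\alpha\sqrt{\frac{\ln 2k}{m}}. \tag{2}$$

At Freund's tolerance this has the order of (1). At tolerance $1/\sqrt m$ the leading term pays only a factor $(\ln k)^{1/4}$, although many answers may then be wrong by more than the tolerance.

In Section 2 we prove (2) and construct an algorithm that is never worse than Freund's with $\delta/2$ in place of $\delta$, and is sometimes far better. We also show that if $N(\alpha)$ is replaced by the product of the numbers of choices along the run, then $k$ need only count the queries of *one run*. In Section 3 we show that every term of (2) is necessary.

### 1.1 RELATION TO OTHER WORK

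The closest work after [4] is the adaptive microchoice bound of Langford and Blum [7]. From them we take the division of a run into stages, the product of the sizes of the choice sets, and the use of a random walk down the tree as a prior. Their tolerance still has to guarantee accuracy, and so it grows during the run. Once the product has reached $W$, it is at least of order $\sqrt{\ln W/m}$. Our tolerance does not grow.

Zrnic and Fithian [11] develop a principle similar to Freund's for general statistical inference. Their neighborhood of the data is also built from a confidence region for the statistics that drive the selection. Elmecker-Plakolm and Wicker [3] use the models reachable by substituting examples to certify stability of the loss, and obtain bounds on the expected gap. The description length bounds of Dwork et al. [2] pay for encoding the outcomes of the decisions, whether or not these decisions were close. To our knowledge, neither the trade-off (2) nor the matching lower bound was known.

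Our proof uses several existing ideas. Vander Woude et al. [10] apply the Brunn–Minkowski inequality to show that, in any partition of $\mathbb R^d$ into cells of volume at most one, some cube of radius $\epsilon$ meets $(1+2\epsilon)^d$ cells. We follow their plan of enlarging cells and counting overlaps, but for an unknown product distribution. The enlargement uses Marton's coupling [8] and the interpolation of Gozlan, Roberto, Samson and Tetali [5]. Part (a) of Lemma 4 is a simple form of their displacement convexity of entropy. The use of a prior that has seen part of the data is familiar from PAC-Bayesian analysis [1]. Here such a prior appears only in the proof, and no examples are held out.

## 2 ERROR BOUNDS FOR SMALL TOLERANCES

The sample $S$ consists of $m$ labeled examples and has distribution $\mu=\mathcal D^m$. We write $\mathrm{err}(h)$ and $\widehat{\mathrm{err}}(h)$ for the true error and the training error of $h$. A *query* $\chi$ is a measurable binary function of an example, with mean $P_\chi$ and sample frequency $\hat P_\chi(S)$. An *ESQ algorithm* $\mathbf A$ [4] is a deterministic procedure that adaptively asks queries from a finite class $\mathcal Q$, receives their sample frequencies, and outputs a hypothesis $h^*$. We assume that it asks at least one query.

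The tree $\widehat{\mathcal T}(S,\alpha)$ contains all runs of $\mathbf A$ in which every answer is a multiple of $1/m$ within $\alpha$ of the sample frequency. The number of different hypotheses at its leaves is $N(\alpha)$. An algorithm that outputs $h^*$ and a number $b$ is *sound* if $\mathbf P[\mathrm{err}(h^*)>b]\le\delta$ for all $\mathcal D$, $m$ and $\delta\in(0,1)$.

It is convenient to work with a more general description of a learner.

**Definition 1** *A* staged algorithm *is a countable rooted tree without infinite paths. Each leaf $\ell$ carries a hypothesis $h_\ell$. Each internal node $v$ carries a finite set $Q_v$ of queries and a rule $g_v$, which is a partial map from $\{0,1/m,\dots,1\}^{Q_v}$ to the children of $v$.*

*On a sample $S$ the algorithm starts at the root and follows the rules, applied to the sample frequencies. If it reaches $\ell$, it outputs $h^*=h_\ell$. If a rule is undefined, it stops without output.*

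*Let $Q(\ell)$ be the union of the sets $Q_v$ on the path to $\ell$. The algorithm has* budget *$k\ge1$ if $|Q(\ell)|\le k$ for every leaf.*

For a vector $c$ that assigns a real number to each query, define the choice set

$$C_v(c,\alpha)=\{g_v(a):\ |a_\chi-c_\chi|\le\alpha\text{ for all }\chi\in Q_v\}.$$

If $S$ reaches a leaf, let

$$W_\alpha(S)=\prod_v|C_v(\hat P(S),\alpha)|,$$

where the product is over the internal nodes that are visited.

Every ESQ algorithm can be viewed as a single stage, with all of $\mathcal Q$ at the root and one leaf for each hypothesis. Then $k=|\mathcal Q|$ and $W_\alpha(S)\le N(\alpha)$. It can also be viewed as having one stage for each query that it asks. Then $k$ is the maximal length of a run.

Put $\kappa=\ln 2k$ and $\rho=\sqrt{\kappa/m}\,/\alpha$, and define

$$\epsilon_{k,\alpha}(L)=\max\left\{\sqrt{\frac Lm},\ \sqrt{\frac{10\rho L}{m}},\ \frac{480\rho^2L}{m}\right\}. \tag{3}$$

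Our main result is the following.

**Theorem 2** *Fix a staged algorithm with budget $k$ and a tolerance $\alpha\ge24\kappa/m$. For every $\mathcal D$ and $\delta\in(0,1)$, the probability that the algorithm outputs a hypothesis with*

$$\mathrm{err}(h^*)>\widehat{\mathrm{err}}(h^*)+\epsilon_{k,\alpha}\left(\ln\frac{32\,W_\alpha(S)^2}{\delta}\right)$$

*is at most $\delta$.*

The proof has three steps. We first construct a prior over the leaves from any guess of the answers. We then show that an unlikely set of samples can be moved to a much more likely one, from which the original answers can still be guessed. Together these give a union bound that pays only for $W_\alpha$.

**Lemma 3** *For each vector $c$ there are weights $\pi_c(\ell)\ge0$ with $\sum_\ell\pi_c(\ell)\le1$ and the following property. If $S$ reaches $\ell$, and $n_\chi$ is an integer nearest to $(\hat P_\chi(S)-c_\chi)/\alpha$, then*

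$$\ln\pi_c(\ell)\ge-\ln W_\alpha(S)-1-\ln(2k+1)\sum_{\chi\in Q(\ell)}|n_\chi| .$$

**Proof:** Draw independent integers $\xi_\chi$ with

$$\mathbf P[\xi_\chi=n]=\frac{k}{k+1}(2k+1)^{-|n|},$$

and put $c'=c+\alpha\xi$. Walk down from the root, moving from $v$ to a uniformly chosen element of $C_v(c',\alpha/2)$, and stopping if this set is empty. Let $\pi_c(\ell)$ be the probability of ending at $\ell$.

Suppose that $\xi_\chi=n_\chi$ for all $\chi\in Q(\ell)$. Then $c'$ is within $\alpha/2$ of $\hat P(S)$ on these queries. At each node $v$ on the path to $\ell$, the set $C_v(c',\alpha/2)$ therefore contains the next node of the path and is contained in $C_v(\hat P(S),\alpha)$. So the walk reaches $\ell$ with conditional probability at least $1/W_\alpha(S)$. Since $(k/(k+1))^k\ge1/e$, the event on which we conditioned has probability at least $e^{-1}(2k+1)^{-\sum|n_\chi|}$. ■

**Lemma 4** *Let $B$ be a set of samples with $\mu(B)=e^{-K}>0$, and let $0<\eta<1$. There is a pair of random samples $(X,Y)$, with $X\in B$ almost surely, such that:*

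*(a) For every measurable function $\phi$ from samples to $(0,1]$,*

$$\ln\mathbf E_{S\sim\mu}\,\phi(S)\ge\mathbf E\ln\phi(Y)-(1-\eta)K .$$

*(b) For every query $\chi$ and every $|\lambda|\le1/2$, the variable $R_\chi=m\big(\hat P_\chi(Y)-(1-\eta)\hat P_\chi(X)-\eta P_\chi\big)$ satisfies*

$$\mathbf Ee^{\lambda R_\chi}\le e^{\lambda^2V},\qquad V=\eta^2m+\tfrac32\eta\sqrt{mK}.$$

**Proof:** We generate the examples in order. Let $\mathcal F_{i-1}$ denote everything generated before step $i$. Let $\nu_i$ be the law of the $i$th example under $\mu(\cdot\mid B)$, given that the earlier examples are $X_1,\dots,X_{i-1}$. Let $f_i$ be its density with respect to $\mathcal D$, and put $t_i=\frac12\int|f_i-1|\,d\mathcal D$.

Given $\mathcal F_{i-1}$, draw $X_i\sim\nu_i$ and $Z_i\sim\mathcal D$ from a maximal coupling, so that they differ with probability $t_i$. Independently draw a bit $J_i$ with mean $\eta$. Set $Y_i=Z_i$ if $J_i=1$, and $Y_i=X_i$ otherwise. Then $X\sim\mu(\cdot\mid B)$, and $\prod_if_i(X_i)=e^K$ almost surely.

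Given $\mathcal F_{i-1}$, the law of $Y_i$ is $(1-\eta)\nu_i+\eta\mathcal D$. The chain rule and the convexity of relative entropy give

$$\mathrm{KL}(Y\|\mu)\le\sum_i\mathbf E\,\mathrm{KL}\big((1-\eta)\nu_i+\eta\mathcal D\,\|\,\mathcal D\big)\le(1-\eta)\sum_i\mathbf E\,\mathrm{KL}(\nu_i\|\mathcal D)=(1-\eta)K .$$

Part (a) follows from the variational inequality $\mathbf E\ln\phi(Y)\le\mathrm{KL}(Y\|\mu)+\ln\mathbf E_\mu\phi$.

For part (b) we first bound $\tau=\sum_it_i$. Let

$$a_i=\int\sqrt{f_i}\,d\mathcal D=\mathbf E[f_i(X_i)^{-1/2}\mid\mathcal F_{i-1}].$$

The Cauchy–Schwarz inequality, applied to $|f_i-1|=|\sqrt{f_i}-1|(\sqrt{f_i}+1)$, gives $t_i^2\le1-a_i^2$. Hence $1/a_i\ge e^{t_i^2/2}$. The product $\prod_i f_i(X_i)^{-1/2}/a_i$ has mean one, so

$$\mathbf Ee^{\tau^2/(2m)}\le\mathbf Ee^{\sum_it_i^2/2}\le e^{K/2}.$$

For $s>0$ and $0<\theta\le1$ we have $s\tau\le\theta\tau^2/(2m)+s^2m/(2\theta)$. By Jensen's inequality, $\mathbf Ee^{s\tau}\le\exp(\theta K/2+s^2m/(2\theta))$. Taking $\theta=s\sqrt m/(s\sqrt m+\sqrt K)$ gives

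$$\mathbf Ee^{s\tau}\le\exp\left(s\sqrt{mK}+s^2m/2\right). \tag{4}$$

Now write $R_\chi=\sum_iR_i$, where

$$R_i=\chi(Y_i)-(1-\eta)\chi(X_i)-\eta P_\chi=(J_i-\eta)\big(\chi(Z_i)-\chi(X_i)\big)+\eta\big(\chi(Z_i)-P_\chi\big).$$

The first expression shows that $|R_i|\le1$. The second shows that, given $\mathcal F_{i-1}$, the mean of $R_i$ is zero and its second moment is at most $\eta t_i+\eta^2/4$. The cross term vanishes because $J_i$ is independent.

As $e^x\le1+x+\frac34x^2$ for $|x|\le1$, successive conditioning gives

$$\mathbf E\exp\left(2\lambda R_\chi-3\lambda^2(\eta\tau+\eta^2m/4)\right)\le1 .$$

By the Cauchy–Schwarz inequality and (4),

$$\mathbf Ee^{\lambda R_\chi}\le\left(\mathbf Ee^{3\lambda^2(\eta\tau+\eta^2m/4)}\right)^{1/2}\le\exp\left(\tfrac38\lambda^2\eta^2m+\tfrac32\lambda^2\eta\sqrt{mK}+\tfrac94\lambda^4\eta^2m\right).$$

Finally, $\frac38+\frac94\lambda^2\le1$. ■

**Lemma 5** *Let $\alpha\ge24\kappa/m$, $N\ge1$ and $\Lambda>0$, and put $K_0=2m\,\epsilon_{k,\alpha}(\Lambda)^2$. For each leaf $\ell$, let $B_\ell$ be a set of samples that reach $\ell$ and have $W_\alpha\le N$. If $\mu(B_\ell)\le e^{-K_0}$ for all $\ell$, then*

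$$\sum_\ell\mu(B_\ell)\le\frac{e^2N}{e^\Lambda-1}.$$

**Proof:** Fix a leaf with $\mu(B_\ell)=e^{-K}>0$, and call $j=\lfloor\sqrt{K/K_0}\rfloor\ge1$ its *level*. Thus $j^2K_0\le K\le4j^2K_0$. Apply Lemma 4 to $B_\ell$ with $\eta=\Lambda/(jK_0)$, and note that $\eta K\ge j\Lambda$.

The three terms of (3) give, respectively,

$$\eta\le\frac12,\qquad\eta\le\frac1{20\rho},\qquad\frac32\eta\sqrt{mK}\le3\Lambda\sqrt{\frac m{K_0}}\le\frac{3m}{480\sqrt2\,\rho^2}\le\frac m{225\rho^2}.$$

Therefore

$$V\le\left(\frac1{400}+\frac1{225}\right)\frac m{\rho^2}=\frac m{144\rho^2}=\frac{(m\alpha)^2}{144\kappa}.$$

Take $\lambda=12\kappa/(m\alpha)\le1/2$, so that $\lambda^2V\le\kappa$. Lemma 4(b) and Markov's inequality give, for every integer $i\ge1$,

$$\mathbf P\big[|R_\chi|\ge im\alpha/4\big]\le2e^{\kappa-3i\kappa}. \tag{5}$$

For any sample $S$ define the guess

$$c^j_\chi(S)=\frac{\hat P_\chi(S)-\eta P_\chi}{1-\eta}.$$

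This map depends on the leaf only through its level. Let $n_\chi$ be an integer nearest to

$$\frac{\hat P_\chi(X)-c^j_\chi(Y)}{\alpha}=-\frac{R_\chi}{(1-\eta)m\alpha}.$$

If $|n_\chi|\ge i\ge1$, then $|R_\chi|\ge(i-\frac12)m\alpha/2\ge im\alpha/4$. Summing (5) over $i$, we get

$$\mathbf E|n_\chi|\le\frac{2e^{-2\kappa}}{1-e^{-3\kappa}}\le\frac4{7k^2}.$$

The sample $X$ reaches $\ell$, and $Q(\ell)$ is a *fixed* set of at most $k$ queries. Since $4\ln(2k+1)\le7k$, Lemma 3 gives $\mathbf E\ln\pi_{c^j(Y)}(\ell)\ge-\ln N-2$. By Lemma 4(a),

$$\mathbf E_{S\sim\mu}\,\pi_{c^j(S)}(\ell)\ge\frac{e^{-(1-\eta)K}}{e^2N}\ge\frac{e^{j\Lambda}}{e^2N}\,\mu(B_\ell).$$

Summed over the leaves of level $j$, the left side is at most one. These leaves therefore contribute at most $e^2Ne^{-j\Lambda}$. Summing over $j\ge1$ proves the lemma. ■

**Proof of Theorem 2:** For an integer $i\ge0$ let $\Lambda_i=\ln(32\cdot4^i/\delta)$. Let $B_{\ell,i}$ be the set of samples that reach $\ell$, satisfy $2^i\le W_\alpha<2^{i+1}$, and violate the bound. On these samples the fixed hypothesis $h_\ell$ has

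$$\mathrm{err}(h_\ell)-\widehat{\mathrm{err}}(h_\ell)>\epsilon_{k,\alpha}(\Lambda_i).$$

Hoeffding's inequality gives $\mu(B_{\ell,i})\le\exp(-2m\,\epsilon_{k,\alpha}(\Lambda_i)^2)$. By Lemma 5, the probability of failure is at most

$$\sum_{i\ge0}\frac{e^2\,2^{i+1}}{32\cdot4^i/\delta-1}\le\frac{4e^2}{31}\,\delta<\delta.\qquad■$$

Theorem 2 lets us improve Freund's algorithm **SB-ESQ**, which computes (1). The new algorithm, given in Figure 1, chooses the tolerance after seeing the data. Its additional work is to inspect prunings of the tree that **SB-ESQ** has already built.

> **Input:** An ESQ algorithm $\mathbf A$, a sample $S$, an upper bound on $|\mathcal Q|$, and $\delta$.
>
> 1. Run **SB-ESQ** with reliability parameter $\delta/2$. Let $h^*$ and $b$ be its outputs, let $\widehat{\mathcal T}(S,2\hat\alpha)$ be its final tree, and let $\hat k$ be the number of different queries in this tree.
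> 2. For each integer $i$ such that $\beta_i=2^i/\sqrt m$ lies in $[24\ln(2\hat k)/m,\ 2\hat\alpha]$, put $\delta_i=\delta/(16(1+i^2))$ and set
> $$b\leftarrow\min\left\{b,\ \widehat{\mathrm{err}}(h^*)+\epsilon_{\hat k,\beta_i}\left(\ln\frac{32N(\beta_i)^2}{\delta_i}\right)\right\}.$$
> 3. Output $h^*$ and $b$.

Figure 1: the self bounding algorithm **SB-TOL**.

**Theorem 6** *The algorithm* **SB-TOL** *is sound. On every sample, its bound is at most that of* **SB-ESQ** *with reliability parameter $\delta/2$.*

**Proof:** The second claim is immediate. For the first we use two facts from [4], both with $\delta/2$ in place of $\delta$.

- The bound of step 1 fails with probability at most $\delta/2$ (Theorem 5 there).
- There is a set $Q_*$ of queries, not depending on $S$, such that with probability at least $1-\delta/4$ the run of $\mathbf A$ asks only queries from $Q_*$ and every query of $Q_*$ occurs in the final tree (Lemmas 6 and 7 and Equation (7) there).

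Consider the one-stage algorithm with query set $Q_*$ whose rule simulates $\mathbf A$ and is undefined if $\mathbf A$ leaves $Q_*$. Its budget is $k_*=|Q_*|$. Apply Theorem 2 to it with reliability parameter $\delta_i$, for every $\beta_i\ge24\ln(2k_*)/m$. These bounds fail with total probability at most $\sum_{i\in\mathbb Z}\delta_i<\delta/4$.

On the event of the second fact, this algorithm outputs $h^*$, and we have $k_*\le\hat k$ and $W_{\beta_i}(S)\le N(\beta_i)$. The function (3) is nondecreasing in $k$ and $L$, so each bound of step 2 follows from one of the bounds just obtained. The three failure probabilities sum to at most $\delta$. ■

### 2.1 DISCUSSION

The gain can be large even without adaptivity. Fix $\delta$, let $n=9m$, and put $a=\sqrt{\ln(4n/\delta)/(2m)}$. A learner measures the agreement of each of $n$ binary features with the label. It outputs the conjunction of the features whose agreement exceeds $1/2+3a/2$. Suppose that the label is a fair bit, one feature equals the label, and the others are independent fair bits.

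With probability at least $1-\delta/2-o(1)$, all answers are within $a$ of their means and at least $3m$ irrelevant features have agreement at least $1/2$. The learner then finds the correct hypothesis. But **SB-ESQ** uses the tolerance $2a$, at which each of these $3m$ features can be included or left out. Its bound is at least $\sqrt{(3\ln2)/2}>1$. In contrast $N(a/2)=1$, so Theorem 2 certifies an error of $O(1/\sqrt m)$. The algorithm **SB-TOL**, which is not told the tolerance, certifies $O(\sqrt{\ln\ln\ln m/m})$.

For adaptive learners we can use one stage for each query and avoid the tree altogether. Computing $W_\alpha$ then takes at most $2m\alpha+1$ evaluations of the learner's next-state function per query. Suppose that a learner makes $k\le e^{m/576}/2$ threshold comparisons, and that in $s$ of them the answer lies within $\sqrt{\ln(2k)/m}$ of the threshold. At this tolerance $\rho=1$ and $W_\alpha\le2^s$, so with probability at least $1-\delta$,

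$$\mathrm{err}(h^*)\le\widehat{\mathrm{err}}(h^*)+O\left(\sqrt{\frac{s+\ln(2/\delta)}m}\right). \tag{6}$$

The other comparisons cost nothing, however the queries were chosen. By contrast, let $k\ge3m$, and suppose that all sequences of outcomes are possible and lead to different queries and different hypotheses. Then $\hat\alpha>1$ throughout the iteration of **SB-ESQ**, no branch is pruned, and its bound exceeds one on *every* sample. The method of [7] does better. But after $s$ close comparisons it must also count each later comparison whose margin is below a constant multiple of $\sqrt{s/m}$, and each of these raises its tolerance further.

Theorem 2 extends to randomized learners by conditioning on their random bits. Also, Hoeffding's inequality in its proof can be replaced by the relative entropy form of Chernoff's bound. With probability at least $1-\delta$, we then have either $\mathrm{err}(h^*)\le\widehat{\mathrm{err}}(h^*)$ or $\mathrm{kl}(\widehat{\mathrm{err}}(h^*)\,\|\,\mathrm{err}(h^*))\le2\epsilon^2$, where $\epsilon$ is the term in the theorem. When the training error is zero, this removes the square root from (6).

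## 3 LOWER BOUNDS FOR EVERY TOLERANCE

We now show that the form of (3) is forced.

**Theorem 7** *There are constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ be even, let $N\ge k\ge m^3$ be integers, and let $\alpha>0$. There are a distribution and an ESQ algorithm with $|\mathcal Q|\le k$ such that, with probability at least $1/2$,*

$$N(\alpha)\le N\qquad\text{and}\qquad\mathrm{err}(h^*)-\widehat{\mathrm{err}}(h^*)\ge c\min\{1,\epsilon_{k,\alpha}(\ln N)\}.$$

Fix $\delta<1/2$, and consider any sound bound on the gap that is a function of $m$, $k$, $\alpha$ and $N(\alpha)$, nondecreasing in the last argument. In the range of Theorem 7 it cannot improve on Theorem 2, truncated at one, by more than a constant factor. For $\alpha<24\kappa/m$, where Theorem 2 does not apply, we have $\epsilon_{k,\alpha}(\ln N)\ge1/2$, so the trivial bound is of optimal order.

We use the following estimate [9, Proposition 7.3.2]. If $n$ is even and $0\le t\le n/8$ is an integer, then

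$$\mathbf P[\mathrm{Bin}(n,\tfrac12)\ge n/2+t]\ge\tfrac1{15}e^{-16t^2/n}. \tag{7}$$

Both of our constructions use a *scan*. Given counts $G_1,\dots,G_n$ and a threshold $\theta$, the scan returns the first index $i$ with $G_i\ge\theta$, or the index 1 if there is none. Its *$u$-span* is the number of indices that it can return when each count is changed by at most $u$.

**Lemma 8** *Let $m$ be even, and let $u,x$ be positive integers with $2u\le x\le m/16$. There is a threshold $\theta\in[m/2+x,\,m/2+2x]$ such that, for any number of independent $\mathrm{Bin}(m,\frac12)$ counts, the expected $u$-span is at most $(15e^{64x^2/m})^{4u/x}$.*

**Proof:** Let $F(y)=\mathbf P[G_1\ge m/2+y]$ and $q=\lfloor x/(2u)\rfloor\ge x/(4u)$. Consider the $q$ ratios $F(y)/F(y+2u)$ for $y=x,x+2u,\dots,x+2u(q-1)$. Their product is at most $1/F(2x)$, which by (7) is at most $15e^{64x^2/m}$. Choose $y$ with the smallest ratio, and set $\theta=m/2+y+u$.

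Extend the counts to an infinite independent sequence. Call an index *possible* if $G_i\ge\theta-u$, and *sure* if $G_i\ge\theta+u$. The $u$-span is at most the number of possible indices up to and including the first sure one. (If the first sure index exceeds $n$, it accounts for the default output.) This number is geometric with mean $F(y)/F(y+2u)$. ■

**Proof of Theorem 7:** Below, $c$ denotes positive absolute constants, and $o(1)$ refers to $m\to\infty$, uniformly in the other parameters. Write $L=\ln N$ and $r=m\alpha$, so that $\rho=\sqrt{m\kappa}/r$.

An example for smaller $N$ and $k$, or for larger $\alpha$, also meets the original constraints. If $L>m$, replace $N$ by $\lfloor e^m\rfloor$ and $k$ by $\min\{k,\lfloor e^m\rfloor\}$. The first term of (3) is still at least $1/2$. Next replace $r$ by $\lceil\max\{r,\ln k\}\rceil$. This either changes $\rho$ by a factor of at most two or leaves the third term of (3) above one. We may thus assume that $\ln k\le L\le m$ and that $r\ge\ln k$ is an integer.

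*The first two terms.* Let $x=\lfloor\sqrt{m\ln k}/20\rfloor$. For large $m$ we have $15e^{64x^2/m}\le k^{1/3}$. Let $w$ be the largest odd integer with

$$w\le\min\left\{m,\ \max\left\{1,\frac x{2r}\right\}\frac L{\ln k}\right\}.$$

An instance consists of $w$ blocks of $n=\lfloor k/m\rfloor$ independent fair bits, and the label is always 1. The learner asks once for the frequency of each bit. It selects one bit from each block by a scan of the counts, and outputs the majority of the selected bits. The true error is exactly $1/2$.

If $2r\le x$, use the threshold of Lemma 8 with $u=r$. The blocks are independent, so $\mathbf EN(\alpha)\le k^{4rw/(3x)}\le N^{2/3}$. If $2r>x$, use the threshold $m/2+x$, and note that $N(\alpha)\le k^w\le N$. In both cases $N(\alpha)\le N$ with probability $1-o(1)$.

By (7), every block has a count that reaches the threshold, except with probability at most $m\exp(-nk^{-1/3})=o(1)$. Condition on counts for which this holds. The selected columns of the sample are then independent, and each is a uniformly random binary vector with a given sum of at least $m/2+x$.

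For $|p-1/2|\le1/(4\sqrt w)$, the derivative of $p\mapsto\mathbf P[\mathrm{Bin}(w,p)>w/2]$ is

$$w\binom{w-1}{(w-1)/2}\big(p(1-p)\big)^{(w-1)/2}\ge c\sqrt w .$$

So each training example is classified correctly with probability at least $1/2+c\min\{1,\sqrt w\,x/m\}$.

The entries of independent, uniformly permuted vectors are negatively associated [6]. This means that increasing functions of disjoint sets of entries have nonpositive covariance. The training error therefore has conditional variance at most $1/(4m)$. Since $x/\sqrt m\to\infty$, Chebyshev's inequality shows that the gap is at least $c\min\{1,\sqrt w\,x/m\}$ with probability $1-o(1)$.

Now $w$ is at least one third of its defining upper bound, $x^2\ge cm\ln k$, and $x/(2r)\ge c\rho$. The gap is thus at least

$$c\min\left\{1,\sqrt{\max\{1,\rho\}L/m}\right\}.$$

*The third term.* Let $d=\lceil100r^2/\ln k\rceil\ge100r$. The third term of (3) is within a constant factor of $L/d$. If $d>\sqrt{mL}/1000$, then $L/d\le1000\sqrt{L/m}$ and the first construction suffices. Assume therefore that $d\le\sqrt{mL}/1000$.

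Let the instance be uniform on a domain of $M=10m^2$ points, and let the label be 1. We claim that there are $\lfloor k/2\rfloor$ subsets of the domain with the following property. Whenever $U,U'$ are $m$-element sets with $|U\setminus U'|>d$, one of these subsets $E$ satisfies

$$|E\cap U|-|E\cap U'|\ge2r.$$

Indeed, let $s=|U\setminus U'|$ and choose $E$ uniformly at random. The difference has the law of $\mathrm{Bin}(2s,\frac12)-s$. By (7) it is at least $2r$ with probability at least $e^{-32r^2/s}/15\ge k^{-0.32}/15$. Independent random subsets thus fail on some pair with probability at most

$$M^{2m}\exp\left(-\lfloor k/2\rfloor k^{-0.32}/15\right).$$

This is below one for large $m$, because $k^{0.68}\ge m^2$. Fix such subsets. Their indicators and the indicators of the $M$ points form our class of at most $k$ queries.

Put $x=\lfloor\frac m{500}\min\{1,L/d\}\rfloor$. Since $\min\{m,mL/d\}\ge\sqrt{mL}\ge1000d$, we have $2d\le x\le m/16$. Take the threshold of Lemma 8 with $u=d$. Choose $n$ so large that one of $n$ independent binomial counts reaches it with probability $1-o(1)$. Let $h_1,\dots,h_n$ be independent, uniformly random binary functions on the domain.

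The learner asks every query once. If the answers are exactly the frequencies of an $m$-element set $U$, which is then unique, it scans the counts $\sum_{z\in U}h_i(z)$ and outputs the selected function. Otherwise it outputs $h_1$.

With probability at least $19/20$ the points of $S$ are distinct. Condition on such a sample, so that its counts are independent binomials. Every set $U$ that occurs in $\widehat{\mathcal T}(S,\alpha)$ has $|U\setminus S|\le d$, and so its counts are within $d$ of those of $S$. Lemma 8 gives

$$\mathbf EN(\alpha)\le1+15^{4d/x}e^{256dx/m}\le1+225N^{0.52}.$$

Hence, with probability $1-o(1)$, we have $N(\alpha)\le N$ and $\widehat{\mathrm{err}}(h^*)\le1/2-x/m$.

The values of $h^*$ outside $S$ are independent fair bits. By Chebyshev's inequality, $\mathrm{err}(h^*)\ge1/2-2/m$ with probability at least $0.99$. As $x\ge200$, the gap is then at least $x/(2m)\ge c\min\{1,L/d\}$. These events hold together with probability greater than $1/2$ over the sample and the functions. By averaging, the same is true for some fixed choice of the functions.

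We use whichever construction corresponds to the largest term of (3). ■

## 4 CONCLUSIONS AND SUGGESTED FUTURE DIRECTIONS

A self bounding algorithm does not have to certify the answers to its queries. It is enough that small changes to these answers leave the learner few alternatives, and Theorems 2 and 7 determine how the size of the changes trades against the number of alternatives.

The optimality that we prove concerns bounds that use only $m$, $k$, $\alpha$ and $N(\alpha)$, for fixed $\delta$ and $N\ge k\ge m^3$. We make no claim of optimality for fewer queries or smaller counts, and bounds that use more of the structure of the tree may be better on particular problems. Our constants are also larger than those in (1), which is why **SB-TOL** keeps that bound as one of its candidates. Smaller constants, and tolerances that adapt to the variance of each query, would be useful for decision trees, whose deep nodes see few examples.
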